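# Monotone decision forests and the limits of monotonicity by construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for monotone classification fit a model in which every parameter setting gives a monotone rule. We determine whether this guarantee can be had at polynomial cost when the model may be any circuit, with negations allowed. Polynomial-size models of this kind that contain all monotone rules with small circuits exist if and only if coNP ⊆ NP/poly. The same collapse follows if the models merely reach 51% accuracy, on every distribution, for each forest of depth-three trees whose vote is monotone. For depth two an exact model exists.

Unless NP = RP, the depth-three forests also cannot be learned in polynomial time to 51% accuracy, on all distributions, by hypotheses that are monotone, or even quasi-monotone at 99.75% of new examples. Under a nonuniform nondeterministic exponential time hypothesis, a model for all monotone rules with small circuits needs size $2^{\Omega(n)}$ for infinitely many numbers $n$ of attributes. In contrast, quasi-monotonicity for a listed dataset can always be built in at polynomial cost.

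## 1 Introduction

A classification rule is monotone if improving the attributes of an object never lowers its class. Where this property is a requirement, it is usually secured before any data are seen, by choosing a model all of whose instances are monotone.

Decision trees for monotone problems were studied by Ben-David [4] and by Makino *et al.* [18]. The latter introduced quasi-monotonicity, which demands order preservation only relative to a dataset. Potharst, Bioch and van Dordregt [20] extended this concept to $k$ classes and found quasi-monotone trees faster to generate than monotone ones. They raised the question of the complexity of the two requirements, and proposed to mix monotone and non-monotone tree generation.

Many monotone models have appeared since; see [7] for a survey. They include forests constrained tree by tree [6], networks with positive weights [25], Lipschitz networks with an added linear term [15], and networks whose monotonicity is verified after training [17]. Several can approximate every monotone rule if size is no object. We ask whether *any* monotone model can do so at a size polynomial in that of the rule.

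As an example, suppose a lender lets three trees vote. The first supports applicants with a high income and no guarantor, the second those with a guarantor, and the third those with a clean record. The first tree is not monotone. However, the first two together cast one vote exactly when there is a high income or a guarantor. So the total vote is monotone, and the lender can rewrite it with monotone trees. We will see that this is always possible for trees of depth two.

For depth three we prove that, unless the polynomial hierarchy collapses, no polynomial-size monotone model even weakly approximates all such forests on all distributions (Theorem 1). Theorem 2 is the counterpart for learning algorithms. It assumes only NP ≠ RP and also covers quasi-monotonicity on new examples. Both theorems are equivalences, so their assumptions cannot be weakened. Theorem 3 gives exponential bounds under a stronger assumption.

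The closest earlier lower bounds restrict the way in which monotonicity is obtained.

- The bounds of Razborov [22], Tardos [27] and Cavalar *et al.* [10] concern circuits without negations. Mikulincer and Reichman [19] treat threshold networks with positive weights. These results are unconditional, but do not cover models with negative weights such as those of [15, 17].
- The hardness of learning proved by Cavalar, de Rezende, Gray and Santhanam [9] also concerns circuits without negations.
- Lower bounds for restoring monotonicity [23, 2, 12] concern procedures that query the given rule as a black box.

Our models may use any gates, and their parameters may depend on the target in any way.

It is not enough to observe that monotonicity is hard to verify. Self-duality of a circuit $C$ is also hard to verify, yet it can be built in: output $C(z)$ if $z_1=0$, and $1-C(\bar z)$ otherwise. The difficulty is that a model need not certify that one of its instances equals the target. We overcome it by constructing targets for which agreement on a random sample already proves a formula unsatisfiable.

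## 2 Monotone forests and monotone models

We work with $n$ two-valued attributes and two classes. A *rule* is a function $f:\{0,1\}^n\to\{0,1\}$, and vectors are ordered coordinatewise. Following [20], put

$$\hat f(z)=\max\{f(z'):z'\le z\},\qquad \check f(z)=\min\{f(z'):z'\ge z\}.$$

We call $f$ *quasi-monotone at* $z$ if $\check f(z)=\hat f(z)$. A rule is quasi-monotone for a dataset if this holds at each data point, and it is monotone if this holds everywhere.

**Definition 1** A *forest* of depth $d$ is a list of decision trees of depth at most $d$, with leaves labeled 0 or 1. Its *vote* $v(z)$ is the fraction of its trees that output 1. Its rule outputs 1 iff $v(z)>1/2$. The forest is *monotone* if $z\le z'$ implies $v(z)\le v(z')$.

By a *circuit* we mean a Boolean circuit with arbitrary gates of fan-in at most two. Its size counts inputs as well as gates. Throughout, $\gamma$ is a fixed constant with $0<\gamma<1/2$.

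**Definition 2** A *monotone model* is a circuit $U(\theta,z)$ such that $U_\theta=U(\theta,\cdot)$ is a monotone rule for every bit string $\theta$. The model *contains* the rules $U_\theta$. It *weakly fits* a rule $f$ on a distribution $\mu$ if

$$\Pr_{z\sim\mu}[U_\theta(z)=f(z)]\ge \tfrac12+\gamma\quad\text{for some }\theta .$$

Every family of monotone rules with polynomially many parameter bits and polynomial evaluation time gives a monotone model of polynomial size. This remains true if the parameters must come with a short, efficiently checkable certificate of monotonicity: include the certificate in $\theta$, and output 0 when the check fails.

We first record two cases in which a guarantee can be built in cheaply. Part a) is a small addition to Lemma 1 of [20].

**Lemma 1**

*a) Let $(D,\lambda)$ be a monotone dataset. With $O(n|D|)$ extra gates, every rule $f$ can be turned into a quasi-monotone extension $f^*$ of the dataset, in such a way that $f^*=f$ if $f$ already is one.*

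*b) There is a monotone model of size polynomial in $n+s$ that contains the rule of every monotone forest of depth two with at most $s$ trees.*

**Proof:** a) Let $\hat\lambda(z)=1$ iff $z$ lies above a positive example, and let $\check\lambda(z)=0$ iff $z$ lies below a negative one. Put $f^*=\hat\lambda\vee(f\wedge\check\lambda)$. Then $\hat\lambda\le f^*\le\check\lambda$, so $f^*$ extends $\lambda$. For $z'\le z\le z''$ with $z\in D$ we get

$$f^*(z')\le\check\lambda(z')\le\lambda(z)\le\hat\lambda(z'')\le f^*(z'').$$

A quasi-monotone extension already lies between $\hat\lambda$ and $\check\lambda$, so it is unchanged.

b) The number of trees that output 1 is a polynomial $c+\sum_i a_iz_i+\sum_{\{i,j\}}b_{ij}z_iz_j$ with integer coefficients of magnitude $O(s)$. Whenever $b_{ij}<0$, substitute $z_iz_j=z_i+z_j-(z_i\vee z_j)$. The coefficient of $z_i$ becomes $a_i+\sum_{j:b_{ij}<0}b_{ij}$. This is the least increment of the polynomial in direction $i$, so it is nonnegative.

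Thus the rule is a threshold of a nonnegative combination of the functions $z_i$, $z_i\wedge z_j$ and $z_i\vee z_j$. Take the weights and the threshold as parameters. □

The next lemma turns signed sums of trees into forests.

**Lemma 2** *Let $P=\sum_i c_ig_i$, where the $c_i$ are integers and the $g_i$ are trees of depth at most $d$. Let $C=\sum_i|c_i|>0$. Then some forest of depth $d$ with $2C$ trees has vote $\frac12+\frac{P}{2C}$.*

**Proof:** If $c_i>0$, take $c_i$ copies each of $g_i$ and of the constant 1. If $c_i<0$, take $|c_i|$ copies each of $1-g_i$ and of the constant 0. In both cases $|c_i|+c_ig_i$ of these trees output 1. □

## 3 Monotone forest construction

We can now state the main theorem.

**Theorem 1** *The following statements are equivalent.*

*a) coNP ⊆ NP/poly.*

*b) For all $n,s$ there is a monotone model, of size polynomial in $n+s$, that contains every monotone rule on $n$ attributes with a circuit of size at most $s$.*

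*c) For all $n,s$ there is a monotone model, of size polynomial in $n+s$, that weakly fits, on every distribution, the rule of every monotone forest of depth three with $n$ attributes and at most $s$ trees.*

Statement a) would collapse the polynomial hierarchy [28]. By Lemma 1b), statement c) is true for depth two.

The main task is to prove that c) implies a). From a formula we construct a forest, a source of positive examples and a source of negative examples. If the formula is unsatisfiable, the forest is monotone. If it is satisfiable, the positive examples can be paired with negative examples above them, so that no monotone rule predicts well. The examples can be sampled without knowing this pairing.

### 3.1 Cells and conflicts

A *formula* is a conjunction of clauses of one to three literals. We use two standard facts.

**PCP theorem** ([1], with the length bound of [11]). There are constants $k,B,c_0$ and a polynomial-time algorithm that maps a formula with $m$ clauses to a system of $M=O(m\log^{c_0}m)$ constraints on Boolean variables. Each constraint has $k$ variables, and each variable occurs in at most $B$ constraints. If the formula is satisfiable, so is the system. Otherwise every assignment satisfies at most $M/100$ constraints.

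This form follows from the bounded-degree systems with a constant gap in [11] by taking conjunctions along expander walks of constant length [14]. Dummy variables make the arities equal.

**Expanders** (see [14]). There are a constant $\Delta\ge15$ and a polynomial-time construction, for each $M$, of a $\Delta$-regular bipartite multigraph with $M$ vertices on each side, such that any two sets of at least $M/100$ vertices on opposite sides are joined by an edge.

Fix a formula and its system of constraints. Identify each side of the expander with the set of constraints. We form $(\Delta+1)M$ *cells*, each with a *row* and a *column*.

- For each edge $(e,e')$ there is a *link*, with row $e$ and column $e'$.
- For each constraint $e$ there is a *check*, with row and column $e$.

Each cell has the *low* states $\bot$ and $u^-$, and the *high* states $w^+$ and $\top$, where $u,w\in\{0,1\}^k$. The state $\bot$ is least and $\top$ is greatest. In a link, $u^-<w^+$ for all $u,w$. In the check of $e$, we have $u^-<w^+$ iff $u\oplus w$ satisfies $e$. There are no other strict inequalities. A *configuration* $\omega$ gives a state $\omega_c$ to every cell $c$. Configurations are ordered cell by cell.

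Let $a,b$ be assignments to all the variables. The configuration $x(a)$ gives the state $(a|_e)^-$ to each cell with row $e$. The configuration $y(b)$ gives the state $(b|_e)^+$ to each cell with column $e$. Then

$$x(a)\le y(b)\iff a\oplus b\text{ satisfies all constraints}.\tag{1}$$

Splitting an assignment between a positive and a negative example in this way is familiar from monotone circuit complexity [21, 13]. The links are added so that a configuration halfway between $x(a)$ and $y(b)$ displays a substantial part of both $a$ and $b$.

Let $(c,c')$ be an ordered pair of distinct cells.

- It is a *low conflict* of $\omega$ if the two rows share a variable, $\omega_c$ is low, and no $a$ satisfies both $x(a)_c\le\omega_c$ and $x(a)_{c'}\le\omega_{c'}$.
- It is a *high conflict* of $\omega$ if the two columns share a variable, $\omega_c$ is high, and no $b$ satisfies both $\omega_c\le y(b)_c$ and $\omega_{c'}\le y(b)_{c'}$.

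Only $O(M)$ pairs can be conflicts. Let $\alpha(\omega)$ and $\beta(\omega)$ count the low and the high conflicts, and let $\sigma(\omega)$ be the fraction of links that are high.

By the definitions, $\alpha$ is nonincreasing in $\omega$, while $\beta$ and $\sigma$ are nondecreasing. At $x(a)$ we have $(\sigma,\alpha,\beta)=(0,0,0)$. At $y(b)$ we have $(\sigma,\alpha,\beta)=(1,0,0)$.

**Lemma 3** *If the formula is unsatisfiable, every configuration satisfies*

$$0.1\le\sigma\le0.9\ \Longrightarrow\ \alpha+\beta\ge0.08M.\tag{2}$$

**Proof:** Let $R$ be the set of rows all of whose links are high, and let $C$ be the set of columns all of whose links are low. By regularity, $|R|\le\sigma M\le0.9M$ and $|C|\le(1-\sigma)M\le0.9M$. No link joins $R$ to $C$, so one of these sets has fewer than $M/100$ elements. Hence at least $0.09M$ constraints lie outside $R\cup C$.

From these, remove the row of the first cell of every low conflict, and the column of the first cell of every high conflict. The remaining set $G$ has at least $0.09M-\alpha-\beta$ elements.

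For $e\in G$, choose a low link $c_e$ in row $e$ and a high link $d_e$ in column $e$. Let $s_e$ be the state of the check of $e$. The pair formed by $c_e$ and this check is not a low conflict. So $c_e$ has a state $u_e^-$, and $u_e^-\le s_e$ in the order of the check. In the same way $d_e$ has a state $w_e^+$, and $s_e\le w_e^+$ in the order of the check. Therefore $u_e\oplus w_e$ satisfies $e$.

If distinct $e,e'\in G$ share a variable, then $(c_e,c_{e'})$ is not a low conflict, so $u_e$ and $u_{e'}$ agree on their common variables. Thus all $u_e$ are restrictions of one assignment $a$. Likewise all $w_e$ are restrictions of one assignment $b$. Now $a\oplus b$ satisfies every constraint in $G$, whence $|G|\le0.01M$. This gives (2). □

Define

$$\Psi=1+5\sigma-18\sigma^2+12\sigma^3+\frac{50}{M}\bigl(\sigma\beta-(1-\sigma)\alpha\bigr).\tag{3}$$

Then $\Psi(x(a))=1$ and $\Psi(y(b))=0$ for all $a,b$.

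**Lemma 4** *If (2) holds for all configurations, then $\Psi$ is monotone.*

**Proof:** It suffices to compare configurations $\omega\le\omega'$ that differ in one cell. Write $(\sigma,\alpha,\beta)$ and $(\sigma',\alpha',\beta')$ for their values. There are at least 15 links, so $0\le\sigma'-\sigma\le1/15$.

First move the argument $\sigma$ of (3) to $\sigma'$, keeping $\alpha,\beta$ fixed. The derivative at $\tau\in[\sigma,\sigma']$ is

$$(6\tau-1)(6\tau-5)+\frac{50}{M}(\alpha+\beta).$$

The first term is at least $-4$, and it is negative only if $1/6<\tau<5/6$. In that case $0.1\le\sigma\le0.9$, so the second term is at least 4 by (2). Hence this move does not decrease $\Psi$.

Next raise $\beta$ to $\beta'$ and lower $\alpha$ to $\alpha'$. Since $0\le\sigma'\le1$, neither change decreases $\Psi$. □

### 3.2 Two-valued attributes

It remains to replace the cells by two-valued attributes. The following definition says what has to be preserved.

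**Definition 3** A *test* with error $\eta$ for a formula consists of random vectors $X,Y\in\{0,1\}^n$ and a rule $f$ such that

1. $f(X)=1$ and $f(Y)=0$ with probability one;
2. if the formula is unsatisfiable, then $f$ is monotone;
3. if the formula is satisfiable, then $X$ and $Y$ have a coupling with $\Pr[X\le Y]\ge1-\eta$.

The *distribution of the test* is the equal mixture of the distributions of $X$ and $Y$.

**Lemma 5** *For every fixed $\eta>0$, one can construct in polynomial time, from a formula, a test with error $\eta$, together with circuits that sample $X$ and $Y$ from random bits. Its rule is that of a forest of depth three, and this forest is monotone if the formula is unsatisfiable.*

**Proof:** *Codes.* For each cell consider the graph whose vertices are its states, and whose edges are the pairs $(s,s')$ with $s$ low, $s'$ high and $s<s'$. It has bounded size, and it is connected because of $\bot$ and $\top$. Call its edge set $E$. Write $\mathbf 1_s$ and $\mathbf 1_\varepsilon$ for the unit vectors of a state and of an edge. Define a linear map $\partial$ on $\mathbb Z^E$ by

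$$\partial\mathbf 1_{(s,s')}=\mathbf 1_{s'}-\mathbf 1_s .$$

For each state $s$, a simple path from $\bot$ to $s$ gives a vector $p_s\in\{-1,0,1\}^E$ with $\partial p_s=\mathbf 1_s-\mathbf 1_\bot$. For an edge $\varepsilon=(s,s')$ put $q_\varepsilon=p_s+\mathbf 1_\varepsilon-p_{s'}$. Then $\partial q_\varepsilon=0$.

Let $L$ be the least power of two that is at least $(\Delta+1)M/\eta$. A *random code* of the state $s$ is

$$t=p_s+\sum_{\varepsilon\in E}j_\varepsilon q_\varepsilon,$$

with the $j_\varepsilon$ independent and uniform in $\{0,\dots,L-1\}$. Its entries have magnitude at most $W=3L|E|+1$. We represent $t_\varepsilon$ by $2W$ two-valued attributes, of which the first $W+t_\varepsilon$ are 1. In total there are $n=O(M^2)$ attributes.

To sample $X$, choose $a$ uniformly and encode the cells of $x(a)$ independently. To sample $Y$, do the same with $y(b)$.

*The coupling.* Suppose $a^*$ satisfies all constraints. Choose $a$ uniformly and put $b=a\oplus a^*$, which is also uniform. By (1), in every cell the states of $x(a)$ and $y(b)$ form an edge $\varepsilon=(s,s')$. Encode both with the same coefficients, except that for $s'$ we replace $j_\varepsilon$ by $j_\varepsilon+1\bmod L$. Given $a$, the new coefficients are again independent and uniform, so $Y$ has the right distribution.

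Unless $j_\varepsilon=L-1$, the second code minus the first is $p_{s'}+q_\varepsilon-p_s=\mathbf 1_\varepsilon$. Hence $X\le Y$ except with probability at most $(\Delta+1)M/L\le\eta$.

*The polynomial.* For an arbitrary $z\in\{0,1\}^n$, let $t_\varepsilon(z)$ be the number of ones among the attributes of $\varepsilon$, minus $W$. In each cell put

$$\ell(z)=\mathbf 1_\bot+\partial t(z).$$

The entries $\ell_s(z)$ are integer affine functions of $z$, and their sum in each cell is 1. Call $z$ *valid* if all these entries, in all cells, lie in $\{0,1\}$. They are then the state indicators of a configuration. In particular, every code of a configuration is valid and gives back that configuration.

In the state indicators, $\sigma$ is linear and $\alpha,\beta$ are quadratic. So (3) is a polynomial of degree at most three in these indicators. Substituting the $\ell_s(z)$ gives a polynomial $\tilde\Psi(z)$ of degree at most three. Let $A$ be a polynomially bounded integer with $|\tilde\Psi|\le A$ on $\{0,1\}^n$.

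Put $h_s=\ell_s$ if $s$ is high, and $h_s=1-\ell_s$ if $s$ is low. Each $h_s$ is an integer constant plus the number of ones in a set of attributes. Moreover, $z$ is valid iff all $h_s(z)$ lie in $\{0,1\}$. With $\rho(z)=\frac1n\sum_i z_i$, define

$$g(h,\rho)=h(h-1)(h-1+\rho),\qquad P(z)=\tilde\Psi(z)+nA\sum_s g\bigl(h_s(z),\rho(z)\bigr),$$

where the sum is over the states of all cells. The polynomial $P$ has degree at most three and agrees with $\Psi$ at valid points. Thus $P(X)=1$ and $P(Y)=0$.

*Monotonicity.* Suppose the formula is unsatisfiable, and let $z'$ arise from $z$ by changing one 0 into a 1. Say this attribute belongs to the edge $(s,s')$. If $z$ and $z'$ are both valid, then one cell moves from $s$ to $s'>s$. So $P(z)\le P(z')$ by Lemmas 3 and 4.

For the other case we note two properties of $g$, for integer $h$ and $0\le\rho\le1$.

- The slope of $g$ in $\rho$ is $h(h-1)$. It is zero for $h\in\{0,1\}$, and at least 2 otherwise.
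- The difference $g(h+1,\rho)-g(h,\rho)$ is $h(3h-1+2\rho)$. It is zero for $h=0$, and at least 2 otherwise.

From $z$ to $z'$, the value of $\rho$ grows by $1/n$, and each $h_s$ grows by 0 or 1. So no term of the sum decreases. If $z$ or $z'$ is invalid, some term increases by at least $2/n$. This contributes at least $2A$ to $P$, whereas $\tilde\Psi$ decreases by at most $2A$. Hence $P$ is monotone.

*The forest.* The polynomial $n(\Delta M)^3(2P-1)$ has integer coefficients of polynomially bounded total magnitude. Each of its monomials is computed by a tree of depth at most three. Lemma 2 gives a forest of polynomial size whose vote is an increasing affine function of $P$, and whose rule outputs 1 iff $P>1/2$. □

The last lemma shows that the parameters of a monotone model can serve as proofs of unsatisfiability.

**Lemma 6** *Suppose every formula with $m$ clauses has a test with error at most $\gamma$. Suppose a circuit of size polynomial in $m$, given the formula and random bits, computes the number $n$ of attributes and samples $X$ and $Y$. Finally, suppose that for each occurring $n$ there is one monotone model of size at most $S$ that weakly fits, on their distributions, the rules of all these tests with $n$ attributes and unsatisfiable formula.*

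*Then the unsatisfiable formulas with $m$ clauses are recognized by a nondeterministic circuit of size polynomial in $m+S$.*

**Proof:** For a formula, take the model $U$ for its number of attributes, and put

$$\delta(\theta)=\mathbb E\,U_\theta(X)-\mathbb E\,U_\theta(Y).$$

The accuracy of $U_\theta$ on the distribution of the test is $(1+\delta(\theta))/2$. If the formula is unsatisfiable, some $\theta$ therefore has $\delta(\theta)\ge2\gamma$. If it is satisfiable, the coupling and the monotonicity of $U_\theta$ give $\delta(\theta)\le\gamma$ for every $\theta$.

There are at most $2^{\mathrm{poly}(m)+S}$ pairs of a formula and a parameter string. By Hoeffding's inequality and the union bound, some fixed list of $O(\mathrm{poly}(m)+S)$ strings of random bits yields estimates of $\delta(\theta)$ within $\gamma/3$ for all these pairs. Build this list and the models into the circuit. The circuit guesses $\theta$ and accepts iff the estimate exceeds $3\gamma/2$. □

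**Proof of Theorem 1:** Assume a). The circuits that compute monotone rules form a language in coNP. So a verifier circuit $V$ of polynomial size has the following property: a circuit $C$ of size at most $s$ computes a monotone rule iff $V(C,\pi)=1$ for some $\pi$. Put

$$U\bigl((C,\pi),z\bigr)=V(C,\pi)\wedge C(z).$$

Every instance is monotone, and every monotone rule of circuit size at most $s$ occurs. This proves b).

The rule of a monotone forest of depth three is monotone and has a circuit of polynomial size. So b) implies c).

Assume c). Apply Lemma 5 with $\eta=\gamma$, and let $s$ be a polynomial bound on the number of trees for formulas with $m$ clauses. Lemma 6 then puts unsatisfiability in NP/poly, which proves a). □

The proof uses c) only for distributions that can be sampled in polynomial time.

## 4 Example

A single link with $k=1$ shows why random codes are used. It has the states $0^-,1^-$, both below the states $0^+,1^+$. Suppose each state were represented by one vector, in an order-preserving way. The coordinatewise maximum of the two low vectors would then lie below both high vectors. It would display neither a low nor a high label, and the argument of Lemma 3 would fail.

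Table 1 avoids this by giving each state two codes. It is a small relative of the encoding of Lemma 5, and we generalize it in Section 6.

| state | codes |
|---|---|
| $0^-$ | 1000, 0100 |
| $1^-$ | 0010, 0001 |
| $0^+$ | 1010, 0101 |
| $1^+$ | 1001, 0110 |

*Table 1: Random codes for one link*

For each low state and each high state, the order pairs the two codes of the first with the two codes of the second. So the average of a monotone rule over a low state is at most its average over a high state. Yet no vector lies strictly between a low code and a high code. The step that erases the low label also reveals the high one.

## 5 Complexity of learning (quasi-)monotone rules

Theorem 1 concerns a model chosen in advance. A learning algorithm has more freedom, since its output has to be monotone only when the examples come from a monotone target. We now allow this freedom, and ask for no more than quasi-monotonicity at most new examples.

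**Theorem 2** *The following holds if and only if NP = RP. There is a randomized algorithm, running in time polynomial in $n+s$, that is given $n$, $s$ and independent examples from an arbitrary distribution $\mu$, labeled by the rule $f$ of a monotone forest of depth three with at most $s$ trees. With probability at least $2/3$ it outputs a circuit $h$ such that*

$$\Pr_{z\sim\mu}[h(z)=f(z)]\ge\tfrac12+\gamma,\qquad \Pr_{z\sim\mu}[\check h(z)\ne\hat h(z)]\le\gamma/4.\tag{4}$$

Without the second requirement the task is easy. The target is a threshold of a cubic polynomial, so it can be learned by linear programming [5]. For depth two, the representation in Lemma 1b) lets linear programming find a monotone hypothesis. By Lemma 1a), quasi-monotonicity on the training set can always be added. The hardness lies in obtaining it on examples not yet seen.

**Proof:** Suppose the algorithm exists. We first show how to select the satisfiable formula from a pair $\phi_0,\phi_1$ of which exactly one is satisfiable.

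Take the tests $(X_i,Y_i,f_i)$ of Lemma 5 with $\eta=\gamma/8$, on disjoint sets of attributes and sampled independently. Each example is, with equal probability, $(X_0,X_1)$ with label 1 or $(Y_0,Y_1)$ with label 0. The forest of the unsatisfiable formula is monotone on the combined attributes and labels all examples correctly. So, with $s$ the larger of the two forest sizes, the algorithm returns an $h$ satisfying (4) with probability at least $2/3$. Put

$$\delta_0=\mathbb E\,h(X_0,X_1)-\mathbb E\,h(Y_0,X_1),\qquad
\delta_1=\mathbb E\,h(Y_0,X_1)-\mathbb E\,h(Y_0,Y_1).$$

By (4) we have $\delta_0+\delta_1\ge2\gamma$. Also, $h$ fails to be quasi-monotone at $(X_0,X_1)$ with probability at most $\gamma/2$, and the same bound holds at $(Y_0,Y_1)$.

If $\phi_0$ is satisfiable, couple the vectors so that $(X_0,X_1)\le(Y_0,X_1)$ except with probability $\eta$. Quasi-monotonicity at the first point gives $\delta_0\le\gamma/2+\eta$. If $\phi_1$ is satisfiable, couple them so that $(Y_0,X_1)\le(Y_0,Y_1)$ except with probability $\eta$. Quasi-monotonicity at the second point gives $\delta_1\le\gamma/2+\eta$.

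Thus the satisfiable formula has $\delta_i\le5\gamma/8$, and the other has $\delta_i\ge11\gamma/8$. We estimate both numbers by sampling and select the smaller. This succeeds with probability at least $0.6$, and repetition makes the error exponentially small. On other pairs of formulas we enforce the time bound and accept any answer.

Now we use the self-reduction of Selman [24]. Given $\phi$ and a variable $v$, select one of $\phi\wedge v$ and $\phi\wedge\neg v$, and continue with the next variable. If $\phi$ is satisfiable, then with high probability all selected formulas are satisfiable, and we end with a satisfying assignment. We accept only after checking it. Hence NP = RP.

Conversely, if NP = RP, the polynomial hierarchy is contained in BPP [29]. Finding a monotone forest of depth three with at most $s$ trees that agrees with a sample is a search problem in its second level, so it takes randomized polynomial time. Such forests have descriptions of polynomial length. A sample of polynomial size therefore ensures the first inequality in (4) with high probability [5]. The second holds because the hypothesis is monotone. □

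## 6 Size of monotone models

The model $U(\theta,z)=\bigvee_{z'\le z}\theta_{z'}$ contains all monotone rules and has size $O(n2^n)$. We show that exponential size is needed under the following nonuniform version of the nondeterministic exponential time hypothesis; see [8].

**(H)** There is an $\epsilon>0$ such that, for infinitely many $m$, every nondeterministic circuit recognizing the unsatisfiable formulas with $m$ clauses has size at least $2^{\epsilon m}$.

**Theorem 3** *Assume (H). There is a constant $c$ such that each of the following holds for infinitely many $n$.*

*a) A monotone model that weakly fits every monotone rule of circuit size at most $n^c$, on every distribution, has size at least $2^{n/c}$.*

*b) A monotone model that weakly fits the rule of every monotone forest of depth $c$ with at most $n^c$ trees has size at least $2^{n/\log^c n}$. Here it suffices to require the fit on those distributions that are supported on points where at least 99% of the trees agree.*

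The proof uses an encoding with a bounded number of attributes per cell. Its codes are correlated in the same way as the shares in precomputed oblivious transfer [3].

**Lemma 7** *For a cell with labels in $\{0,1\}^k$, there are a monotone map $\mathrm{dec}$ from $\{0,1\}^{2\cdot4^k}$ to its states, and a random code for each of the states $u^-$ and $w^+$, with the following properties. Every code decodes to its state. If $u^-<w^+$, the two random codes can be coupled so that the first is always below the second.*

**Proof:** Identify $\{0,1\}^k$ with a field $\mathbb F$. Take one attribute for each *point* $(u,j)\in\mathbb F^2$ and one for each *line* $[w,j']$, where $w,j'\in\mathbb F$. We regard vectors as sets of attributes. The code of $u^-$ is $\{(u,j)\}$ with $j$ uniform. The code of $w^+$ is

$$Z_{w,j'}=\{[w,j']\}\cup\{(u,j):u^-<w^+,\ j'=j+uw\},$$

with $j'$ uniform. The coupling is $j'=j+uw$.

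Decode the empty set as $\bot$, and a single point $(u,j)$ as $u^-$. Any other set contains a line or two points, so it lies in at most one set $Z_{w,j'}$. Decode it as $w^+$ if it lies in $Z_{w,j'}$, and as $\top$ if it lies in none.

A superset of a single point $(u,j)$ decodes to $u^-$, to some $w^+>u^-$, or to $\top$. A superset of a set decoded as $w^+$ decodes to $w^+$ or $\top$. A superset of a set decoded as $\top$ decodes to $\top$. So $\mathrm{dec}$ is monotone. □

**Proof of Theorem 3:** We begin with b). Use the cells of Section 3.1. Obtain $X$ and $Y$ by encoding $x(a)$ and $y(b)$ with Lemma 7, for uniform $a$ and $b$. By (1) and Lemmas 3 and 4, the rule that outputs 1 iff $\Psi\circ\mathrm{dec}>1/2$ completes a test with error 0. It has $n=\Theta(M)=O(m\log^{c_0}m)$ attributes.

Expand $2\Psi-1$ as a linear combination of indicators, each depending on at most three cells. The coefficients are multiples of $(\Delta M)^{-3}$. Their total magnitude is bounded by a constant, since $\sigma$ is an average and only $O(M)$ pairs can be conflicts. Lemma 2 thus gives a forest of bounded depth and polynomial size. Its vote on $X$ and $Y$ differs from $1/2$ by at least a positive constant.

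For an odd constant $r$, form a new forest with one tree for each $r$-tuple of old trees, computing their majority. The new vote is an increasing function of the old one. For large $r$ it is at least $0.99$ on $X$ and at most $0.01$ on $Y$. The depth remains bounded, and the number of trees remains polynomial in $n$.

Choose $c>c_0$ large enough for these two bounds. If b) failed for all large $n$, the tests would have models of size $2^{o(m)}$, where for bounded $n$ we use the model containing all monotone rules. Lemma 6 would then contradict (H).

For a) we replace the PCP theorem by a linear code. Let the formula have $m\ge5$ clauses and, after adding unused ones, $M=3m$ variables. Fix linear maps $L_1,\dots,L_M:\mathbb F_2^M\to\mathbb F_2^{30}$ such that any $\lceil M/10\rceil$ of the values $L_ia$ determine $a$. Random maps fail to have this property with probability at most $2^M2^M2^{-3M}<1$. The maps depend only on $m$ and can be built into the circuits.

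Use $M$ links. In link $i$, let $x(a)$ have the state $(L_ia)^-$, and let $y(b)$ have the state $(L_ib)^+$. Use one check for each clause, defined as before. Then (1) holds with the clauses as constraints.

For a configuration $\omega$, let $\mathcal A(\omega)$ be the set of $a$ such that $x(a)\le\omega$ in all links. This set grows with $\omega$. It is empty or an affine space, and it is computed by Gaussian elimination. Put $\alpha(\omega)=M$ if $\mathcal A(\omega)$ is empty, or consists of a single $a$ with $x(a)\not\le\omega$. Otherwise put $\alpha(\omega)=0$. Define $\beta$ dually, using the $b$ with $\omega\le y(b)$ in all links. Then $\alpha$ is nonincreasing, $\beta$ is nondecreasing, and both vanish at every $x(a)$ and $y(b)$.

If $0.1\le\sigma\le0.9$, there are at least $M/10$ low links and at least $M/10$ high links. So there is at most one candidate for each of $a$ and $b$. Then $\alpha=\beta=0$ would imply $x(a)\le\omega\le y(b)$, and the formula would be satisfiable. Hence (2) holds for unsatisfiable formulas, and the proof of Lemma 4 applies unchanged.

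Encoding by Lemma 7 now gives a test with error 0 on $n=\Theta(m)$ attributes, whose rule has a circuit of size polynomial in $n$. If a) failed for all large $n$, Lemma 6 would give nondeterministic circuits of size $\mathrm{poly}(m)\,2^{O(m/c)}$. For large $c$ this contradicts (H). □

## 7 Discussion

We have determined when monotonicity can be guaranteed by construction at polynomial cost: for general circuits, and already for monotone forests of depth three, this is possible exactly if coNP ⊆ NP/poly. The theorem does not say that an individual monotone forest is hard to represent, for it is its own small representation. It says that, barring this collapse, no family of small models can include all such forests while excluding all non-monotone rules.

This gives a reason for relaxing monotonicity as in [18, 20] that does not depend on a particular algorithm. Quasi-monotonicity for a listed dataset can be imposed on any model without losing any admissible rule. Theorem 2 marks the limit of the relaxation: for these forests, an efficient learner cannot in general extend the guarantee to nearly all future examples and still predict well, unless NP = RP.

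The results are asymptotic and concern worst-case distributions. They do not apply to methods that call a solver at prediction time without a polynomial time bound, such as [26].

Two questions remain. At depth three our votes are guaranteed to differ from $1/2$ only by an inverse polynomial, and we do not know whether a constant margin is possible at that depth. We also do not know whether small monotone models exist for all efficiently computable monotone rules when accuracy is measured only on the uniform distribution, the setting of [16].

## References

[1] Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., (1998). Proof verification and the hardness of approximation problems. Journal of the ACM, vol. 45, 501-555.

[2] Awasthi, P., Jha, M., Molinaro, M., Raskhodnikova, S., (2012). Limitations of local filters of Lipschitz and monotone functions. In Proceedings of APPROX-RANDOM.

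[3] Beaver, D., (1995). Precomputing oblivious transfer. In Proceedings of CRYPTO.

[4] Ben-David, A., (1995). Monotonicity maintenance in information-theoretic machine learning algorithms. Machine Learning, vol. 19, 29-43.

[5] Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K., (1989). Learnability and the Vapnik-Chervonenkis dimension. Journal of the ACM, vol. 36, 929-965.

[6] Bonakdarpour, M., Chatterjee, S., Barber, R.F., Lafferty, J., (2018). Prediction rule reshaping. arXiv:1805.06439.

[7] Cano, J.R., Gutiérrez, P.A., Krawczyk, B., Woźniak, M., García, S., (2018). Monotonic classification: an overview on algorithms, performance measures and data sets. arXiv:1811.07155.

[8] Carmosino, M., Gao, J., Impagliazzo, R., Mihajlin, I., Paturi, R., Schneider, S., (2016). Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In Proceedings of ITCS.

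[9] Cavalar, B., de Rezende, S.F., Gray, M., Santhanam, R., (2026). ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331.

[10] Cavalar, B., Göös, M., Riazanov, A., Sofronova, A., Sokolov, D., (2025). Monotone circuit complexity of matching. arXiv:2507.16105.

[11] Dinur, I., (2007). The PCP theorem by gap amplification. Journal of the ACM, vol. 54(3), article 12.

[12] Gergatsouli, E., Lucier, B., Tzamos, C., (2020). Black-box methods for restoring monotonicity. arXiv:2003.09554.

[13] Göös, M., Pitassi, T., (2014). Communication lower bounds via critical block sensitivity. In Proceedings of STOC.

[14] Hoory, S., Linial, N., Wigderson, A., (2006). Expander graphs and their applications. Bulletin of the AMS, vol. 43, 439-561.

[15] Kitouni, O., Nolte, N., Williams, M., (2023). Expressive monotonic neural networks. arXiv:2307.07512.

[16] Lange, J., Rubinfeld, R., Vasilyan, A., (2022). Properly learning monotone functions via local reconstruction. arXiv:2204.11894.

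[17] Liu, X., Han, X., Zhang, N., Liu, Q., (2020). Certified monotonic neural networks. In Proceedings of NeurIPS.

[18] Makino, K., Suda, T., Yano, K., Ibaraki, T., (1996). Data analysis by positive decision trees. In Proceedings of CODAS, Kyoto, 282-289.

[19] Mikulincer, D., Reichman, D., (2022). Size and depth of monotone neural networks: interpolation and approximation. In Proceedings of NeurIPS.

[20] Potharst, R., Bioch, J.C., van Dordregt, R., (1998). Quasi-monotone decision trees for ordinal classification. Tech. Rep. EUR-FEW-CS-98-01, Erasmus University Rotterdam.

[21] Raz, R., McKenzie, P., (1999). Separation of the monotone NC hierarchy. Combinatorica, vol. 19, 403-435.

[22] Razborov, A.A., (1985). Lower bounds of monotone complexity of the logical permanent function. Matematicheskie Zametki, vol. 37, 887-900.

[23] Saks, M., Seshadhri, C., (2010). Local monotonicity reconstruction. SIAM Journal on Computing, vol. 39, 2897-2926.

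[24] Selman, A.L., (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. Mathematical Systems Theory, vol. 13, 55-65.

[25] Sill, J., (1997). Monotonic networks. In Proceedings of NIPS.

[26] Sivaraman, A., Farnadi, G., Millstein, T., Van den Broeck, G., (2020). Counterexample-guided learning of monotonic neural networks. arXiv:2006.08852.

[27] Tardos, É., (1988). The gap between monotone and non-monotone circuit complexity is exponential. Combinatorica, vol. 8, 141-142.

[28] Yap, C.K., (1983). Some consequences of non-uniform conditions on uniform classes. Theoretical Computer Science, vol. 26, 287-300.

[29] Zachos, S., (1988). Probabilistic quantifiers and games. Journal of Computer and System Sciences, vol. 36, 433-451.
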